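# The Optimal Error Exponent of Convex-Relaxation-Then-Quantization One-Bit Precoding at Small Load

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far convex-relaxation-then-quantization (CRQ) one-bit precoding can be improved by changing the relaxation. We consider $K$ users, $N$ antennas, a real i.i.d. Gaussian channel $H$, and BPSK symbols. The precoder may minimize any convex function of $(x,Hx)$ and then apply any quantizer that makes no further use of $H$. We determine the best exponent of the symbol error probability (SEP) in this class when $K\to\infty$ and then the load $\delta=K/N\to0$. In particular, the best noiseless error floor is
$$\exp\!\Big(-\big(6\pi e^{-2}+o(1)\big)\,\delta^{-1/2}e^{1/(\pi\delta)}\Big).$$
The lower bound needs no separability, smoothness, or strong convexity, and one linear program followed by sign quantization attains it. By comparison, the floor of the scheme of Wu, Ma, Liu, and Clerckx is at least $\exp(-(3/\pi+o(1))\delta^{-2})$ for all positive regularization parameters. We also show that no precoder in the class removes the floor at any fixed load, and that the threshold for error-free noiseless transmission in the class is $(\pi+o(1))K\ln\ln K$ antennas.

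**Index Terms:** Convex relaxation, error floor, lower bound, nonlinear one-bit precoding.

## 1. Introduction

One-bit digital-to-analog converters lower the cost of large antenna arrays, but they turn precoding into a discrete optimization problem. A standard remedy is to solve one convex problem and quantize its solution. SQUID [3] does this for the mean square error, and constructive-interference precoders [4], [5] do it for the smallest margin.

Wu, Ma, Liu, and Clerckx [1] derived the large-system SEP of a two-parameter family of such CRQ schemes and asked for its best tuning. Their longer paper [2] finds that tuning, observes that an error floor remains, and reports evidence that the squared $\ell_\infty$ norm is best in a broad class of convex regularizers. The loss is quadratic throughout. It is therefore unclear whether the floor comes from that model or from the CRQ approach itself.

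In this paper, we optimize over all convex relaxations in $(x,Hx)$, in the channel model of [1]. Every such relaxation leaves a floor. At small load, however, the best floor is doubly exponentially small in $1/\delta$, far below that of [1], [2]. We find the optimal exponent as $\delta\to0$, including its leading constant, at every bounded noise level.

## 2. System Model and Problem Formulation

As in [1], the users receive
$$y=Hx_T+n,$$
where $H\in\mathbb R^{K\times N}$, $x_T\in\{\pm1\}^N$, and $n\sim\mathcal N(0,\sigma^2I)$. User $k$ estimates its symbol $s_k$ by $\operatorname{sgn}(y_k)$, with $\operatorname{sgn}(0)=1$, and
$$\mathrm{SEP}=\frac1K\sum_{k=1}^K\mathbb P(\operatorname{sgn}(y_k)\ne s_k).$$
The scheme of [1] transmits the sign of the minimizer of
$$\tfrac1N\|s-Hx\|^2+\tfrac\rho N\|x\|^2+\lambda\|x\|_\infty^2. \tag{1}$$
We consider the following larger class.

**Definition 1 (General CRQ precoding).** Let $F:\mathbb R^N\times\mathbb R^K\to\mathbb R\cup\{+\infty\}$ be closed and convex, and let $\mathcal Q:\mathbb R^N\times\mathbb R^K\to\{\pm1\}^N$ be Borel. Both may depend on $s,\sigma,K,N$ and on private randomness independent of $(H,n)$. We require that $x\mapsto F(x,Hx)$ attain a finite minimum almost surely, and let $\hat x$ be its least-norm minimizer. The transmit signal is $x_T=\mathcal Q(\hat x,H\hat x)$.

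**Remark 1.** The class contains (1), SQUID, margin-based linear programs, quantized matched-filter and zero-forcing precoders, and their dithered versions. It excludes lifted semidefinite relaxations and methods that consult $H$ again while rounding. Some tie-breaking rule is necessary, since otherwise $F=0$ would permit any precoder.

Write $\delta=K/N$. The following member of the class will attain the optimal exponent.

**Definition 2 (LP precoding).** Given $\kappa\ge0$, transmit the sign of the least-norm solution of the linear program
$$\min_{x\in[-1,1]^N}\ \sum_{k=1}^K\Big[-s_k(Hx)_k+K\big(\kappa/\sqrt\delta-s_k(Hx)_k\big)_+\Big]. \tag{2}$$

Problem (2) maximizes the total margin while heavily penalizing margins below a target.

## 3. Main Results

### 3.1. Preliminaries

**Assumption 1.**

(i) $K\to\infty$, $N/K\to\infty$, and $N/K=o(\ln K)$. The noise level may vary with $K$ in a fixed interval $[0,\sigma_0]$.

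(ii) The entries of $H$ are i.i.d. $\mathcal N(0,1/K)$.

(iii) The vector $s$ is uniform on $\{\pm1\}^K$, and $H,s,n$ are independent.

Corollary 1 transfers the result to the fixed-load limit used in [1].

Let $Z\sim\mathcal N(0,1)$ have density $\phi$ and tail function $Q$. We repeatedly use the standard bounds
$$t\le\phi(t)/Q(t)\le t+1\qquad(t\ge0). \tag{3}$$
Define
$$\mu=\sqrt{\frac2{\pi\delta}},\qquad \mathcal E=\mathcal E(\delta,\sigma)=\max_{0\le\kappa\le\mu}\ \frac{\kappa^2}{2\delta\big(\sigma^2+\frac13Q(\mu-\kappa)\big)}, \tag{4}$$
and let $\kappa^*$ be a maximizer.

**Lemma 1.** *As $\delta\to0$:*

*(i) $\mu-\kappa^*\to\infty$ and $c\mu^4\le\mathcal E\le e^{\mu^2}$, uniformly in $\sigma\le\sigma_0$, where $c=c(\sigma_0)>0$;*

*(ii) $\mathcal E\sim1/(\pi\delta^2\sigma^2)$ for fixed $\sigma>0$;*

*(iii) $\mathcal E(\delta,0)\sim3\pi e^{-2}/Q(\mu)\sim6\pi e^{-2}\delta^{-1/2}e^{1/(\pi\delta)}$.*

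*Proof.* Note that $1/(2\delta)=\pi\mu^2/4$. For fixed $d$ and large $\mu$, the choice $\kappa=\mu-d-1$ beats every $\kappa\ge\mu-d$. Taking $\kappa=\mu$, and using $Q(\mu-\kappa)\ge Q(\mu)$, gives the two bounds in (i). For (ii), drop the $Q$ term for the upper bound and take $\kappa=\mu-\sqrt\mu$ for the lower bound.

For (iii), put $t=\mu\kappa\in[0,\mu^2]$. By (3),
$$e^{-t(1+1/\mu)}\le \frac{Q(\mu)}{Q(\mu-\kappa)}\le e^{-t+t^2/(2\mu^2)}\le e^{-t/2}.$$
Hence $\mathcal E\,Q(\mu)\to\frac{3\pi}4\max_{t\ge0}t^2e^{-t}=3\pi e^{-2}$. ∎

### 3.2. Main Results

**Theorem 1.** *Under Assumption 1:*

*(i) Every precoder in Definition 1 satisfies $\mathrm{SEP}\ge e^{-(1+o(1))\mathcal E}$, where the $o(1)$ is uniform over the class.*

*(ii) The LP precoder with $\kappa=\kappa^*$ satisfies $\mathrm{SEP}\le e^{-(1-o(1))\mathcal E}$.*

*Proof.* See Section 4. ∎

Formula (4) can be read informally as follows. In units of $\delta^{-1/2}$, the quantized matched filter produces margins distributed as $\mathcal N(\mu,1)$. Raising all of them to $\kappa$ takes $Q(\mu-\kappa)K$ active constraints. Each constraint moves one antenna off $\pm1$, and rounding it back costs a squared error of $1/3$ on average. Theorem 1 says that no convex relaxation improves the resulting exponent.

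**Corollary 1 (Fixed load).** *Assume (ii) and (iii) of Assumption 1, and let $K=\lfloor\delta N\rfloor$. Put $P(\delta,\sigma)=\liminf_{N\to\infty}\inf\mathrm{SEP}$, where the infimum is over Definition 1. Then $P(\delta,\sigma)>0$ for all $\delta>0$ and $\sigma\ge0$. For fixed $\sigma\ge0$,*
$$-\ln P(\delta,\sigma)\sim\mathcal E(\delta,\sigma)\qquad(\delta\to0).$$
*The limit superior of the SEP of the LP precoder with $\kappa=\kappa^*$ has the same exponent.*

*Proof.* Suppose either exponent statement failed along some $\delta_j\to0$. Choosing $N_j$ sufficiently large would give a sequence that satisfies Assumption 1 and contradicts Theorem 1. In particular, $P(\delta',0)>0$ for small $\delta'$.

Now select $\lfloor\delta'N\rfloor$ users and condition on the channel rows and symbols of the others. A general CRQ precoder becomes a general CRQ precoder for the selected users. Averaging over selections gives $P(\delta,0)\ge P(\delta',0)$ for $\delta\ge\delta'$. Finally, symmetry of the noise gives $P(\delta,\sigma)\ge P(\delta,0)/2$. ∎

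**Corollary 2 (Antenna threshold).** *Assume (ii) and (iii) of Assumption 1, $\sigma=0$, and $K,N\to\infty$. For a constant $c$, let*
$$N_c(K)=\pi K\big(\ln\ln K-\tfrac12\ln\ln\ln K+c\big),\qquad c^*=2-\ln(6\pi^{3/2})\approx-1.51.$$

*(i) If $c>c^*$ and $N=\lceil N_c(K)\rceil$, the LP precoder with $\kappa=\kappa^*$ delivers all $K$ symbols correctly with probability tending to one.*

*(ii) If $c<c^*$ and $N\le N_c(K)$, every precoder in Definition 1 makes an error with probability tending to one.*

*Proof.* See Section 4.4. ∎

We next compare with (1). By [1, Theorem 1 and Corollary 1], its limiting SEP for $\rho,\lambda>0$ is $Q\big(\bar\alpha/\sqrt{\bar\beta+\sigma^2}\big)$, where
$$\bar\alpha=A/\tau_*,\qquad A=\sqrt{2/\pi}\,/\delta,\qquad\bar\beta=\delta^{-1}\mathbb E(\bar\alpha|\hat X|-1)^2,$$
with $\tau_*\ge1$ and $|\hat X|\le\tau_*|Z|$. Thus $\bar\alpha\le A$ and $\bar\beta\ge\delta^{-1}\mathbb E(1-A|Z|)_+^2=\frac13+o(1)$, uniformly in $(\rho,\lambda)$. The leading terms of $-\ln\mathrm{SEP}$ as $\delta\to0$ are therefore as follows.

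| | Scheme (1), any $\rho,\lambda>0$ | Best general CRQ precoder |
|---|---|---|
| Fixed $\sigma>0$ | at most $\dfrac1{\pi\delta^2(\sigma^2+1/3)}$ | $\dfrac1{\pi\delta^2\sigma^2}$ |
| $\sigma=0$ | at most $\dfrac3{\pi\delta^2}$ | $\dfrac{6\pi}{e^2\sqrt\delta}\,e^{1/(\pi\delta)}$ |

We close this section with the nearest earlier work. The analyses in [1], [2], [6] concern quadratic losses. That a margin-based linear program has few fractional entries is used in [5]. Maximizing total margin subject to margin constraints appears, over a ball, in [7], and (2) is a penalized version over the cube. A program over the cube with a random objective is analyzed in [8] and iterated in [9].

The multistage algorithms of [8]–[10] consult the matrix repeatedly and make no noiseless errors at small constant load. The algorithm of [8] even attains margin $(1-o(1))\mu$. Our floor is thus a limitation of the CRQ architecture, and not of one-bit hardware or polynomial-time computation. Lower bounds over classes of convex penalties are known for estimation error [11]. We know of no earlier SEP bound that covers arbitrary convex losses and regularizers followed by quantization.

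## 4. Proof of Theorem 1

There are two difficulties. First, a general $F$ has no state evolution, and even the scale of its solution is uncontrolled. Second, we need tail probabilities of the quantization distortion, which is correlated with $H$. The proof has four steps.

We write $\langle\cdot\rangle$ for the average of the entries of a vector. Scalar functions, and products inside $\langle\cdot\rangle$, act entrywise. The letter $C$ denotes absolute constants, and $o_*(1)$ denotes a quantity that is $O(K^{-c})$ for an absolute $c>0$. Since $\mu^2=o(\ln K)$, such a term absorbs fixed powers of $\mu$, $1/\delta$, and $1/Q(\mu+1)$.

Condition on $s$ and the private randomness. The matrix $G=\sqrt K\operatorname{diag}(s)H$ is standard Gaussian. After redefining $F$ and $\mathcal Q$, the relaxation is $\min_xF(x,Gx)$. Put $\hat p=(\hat x,G\hat x)$ and $q=x_T/\sqrt N$. Up to a null event, user $k$ is in error exactly when
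$$(Gq)_k+\sqrt\delta\,\sigma Z_k\le0,$$
where the $Z_k$ are standard Gaussians independent of $G$.

*Step 1: Reduce to smooth objectives.* Call $F$ *regular* if it is $C^2$ with everywhere positive definite Hessian, $\nabla F(0)\ne0$, and $F(x,Gx)$ has a minimizer for every $G$.

**Lemma 2.** *Fix $K,N$. A lower bound on the SEP, or on the probability of at least one error, that holds for all regular $F$ and all $\mathcal Q$ holds throughout Definition 1.*

*Proof.* Make three successive approximations. First add $\eta\|x\|^2$ to the objective; as $\eta\downarrow0$, the minimizer tends to the least-norm minimizer. Next replace $F$ by its Moreau envelopes; the objectives are coercive and increase to the previous one, so their minimizers converge. Finally mollify, and add a small multiple of the squared norm of the second argument and a small linear term. This gives regular functions that converge locally uniformly. A diagonal choice yields regular $F_j$ with $\hat p_j\to\hat p$ in probability.

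Approximate $\mathcal Q$, in $L^1$ of the law of $\hat p$, by a randomized quantizer whose output probabilities are continuous in its input. For this quantizer, both error probabilities converge as $j\to\infty$. It is a mixture of deterministic Borel quantizers, so the lower bound applies to it. ∎

*Step 2: Separate the margin from the distortion.* Let $F$ be regular. For $p=(x,z)$, put $v=\nabla_xF(p)$ and $u=-\nabla_zF(p)$. Then $p=\hat p$ exactly when $Gx=z$ and $G^Tu=v$. On
$$\Sigma=\{p:\ v^Tx=u^Tz,\ x\ne0,\ u\ne0\},$$
define
$$\bar x=\frac x{\|x\|},\quad\bar z=\frac z{\|x\|},\quad\bar u=\frac u{\|u\|},\quad\bar v=\frac v{\|u\|},\quad\theta=\bar v^T\bar x=\bar u^T\bar z.$$
The matrices with solution $p\in\Sigma$ are
$$G=\bar z\bar x^T+\bar u\bar v^T-\theta\bar u\bar x^T+W,\qquad W\bar x=0,\quad W^T\bar u=0. \tag{5}$$
For $q\in\{\pm N^{-1/2}\}^N$, let $r=q^T\bar x$ and $q^\perp=q-r\bar x$. Then
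$$Gq=m+Wq^\perp,\qquad m:=r\bar z+(\bar v^Tq^\perp)\bar u.$$
We call $m$ the margin vector and $\Delta:=\|q^\perp\|^2/\delta$ the distortion. Both depend only on $(p,q)$.

For $p\in\Sigma$ and $\beta>0$ with $\gamma:=\beta+\theta>0$, define
$$g=\bar v+\beta\bar x,\qquad h=\bar z-\gamma\bar u. \tag{6}$$
It follows that
$$\gamma=g^T\bar x,\qquad\beta=-h^T\bar u,\qquad m=rh+(g^Tq)\bar u. \tag{7}$$

**Proposition 1.** *Let $F$ be regular. Then $\hat p\in\Sigma$ almost surely, and $(p,\beta)\mapsto(g,h)$ is a diffeomorphism onto an open set $\Omega$. Write $p(g,h)$ for the first component of its inverse.*

*(i) For independent standard Gaussian vectors $g,h$ and Borel $\psi\ge0$,*
$$\mathbb E\psi(\hat p)\le\sqrt{2\pi}\ \mathbb E\big[(\|g\|+\|h\|)\,\psi(p(g,h))\,1_\Omega\big].$$

*(ii) Given $\hat p$, for any unit vector $\zeta\perp\bar x$, the density of $W\zeta$ relative to the standard Gaussian measure on $\bar u^\perp$ is a polynomial of degree at most two.*

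This is a Kac–Rice type computation. We use it as a tool, without claiming novelty, and prove it in full. Equations (6) are stationarity conditions for Gordon's auxiliary problem [12]; see also [13]. Conditioning on an optimizer is studied in [14], and a determinant density for linear programs appears in [9]. Part (ii) is used through the next lemma.

**Lemma 3.** *Suppose the density of $\xi$ relative to a standard Gaussian measure $\mathbb P_0$ is a polynomial of degree at most two. For every unit vector $\zeta$, every $T\ge0$, and every Borel set $A$,*
$$\mathbb P(\zeta^T\xi\ge T)=e^{-T^2/2+O(T+1)},\qquad\mathbb P(\xi\in A)\le9\sqrt{\mathbb P_0(A)},$$
*with an absolute implied constant.*

*Proof.* The marginal density is $R\phi$ for a nonnegative quadratic $R$. Equivalence of norms on quadratics gives
$$R(t)\le C(1+t^2),\qquad R(t)\le C\big(1+(t-T)^2\big)\int_T^{T+1}R.$$
The first bound gives the upper tail estimate. Integrating the second against $\phi$ gives $\int_T^{T+1}R\ge1/(C(1+T^2))$, and hence the lower estimate.

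For a Gaussian quadratic $S$, hypercontractivity gives $\|S\|_4\le3\|S\|_2$ [15], and Hölder's inequality then gives $\|S\|_2\le9\|S\|_1$. The last claim follows by Cauchy–Schwarz. ∎

*Step 3: Bound the margin by the distortion.* The following proposition is the core of the lower bound. From now on, fix $\varepsilon\in(0,1)$.

**Proposition 2.** *Under Assumption 1, with probability $1-o(1)$ uniformly over regular $F$, the solution $\hat p$ has the following property. For every $q\in\{\pm N^{-1/2}\}^N$, at least $e^{-3\mu^2}K$ users satisfy*
$$m_k\le\sqrt{2(1+2\varepsilon)\,\delta(\sigma^2+\Delta)\,\mathcal E}. \tag{8}$$

*Step 4: Analyze the linear program.* Approximate (2), with $\kappa=\kappa^*$, by the regular functions
$$F_j(x,z)=\frac{\|x\|^2}j+M_j\sum_i(|x_i|-1)_+^3+\sum_k\Big[-z_k+\frac K{M_j}\ln\big(1+e^{M_j(\kappa^*\sqrt N-z_k)}\big)\Big].$$
For fixed $K,N$, let $M_j\to\infty$ fast enough that $\hat x_j\to\hat x$ in probability, as in Lemma 2. Quantize entrywise by $\operatorname{sgn}(x_i+\eta_j)$, where $\eta_j\downarrow0$ slowly enough that the output equals $\operatorname{sgn}(\hat x)$ with probability tending to one.

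Define $B_j(p)=1$ if $\Delta>(1+\varepsilon)Q(\mu-\kappa^*)/3$. Otherwise, let $B_j(p)$ be the fraction of users with $m_k<(1-\varepsilon)\kappa^*$.

**Proposition 3.** *Under Assumption 1, $\limsup_{j\to\infty}\mathbb EB_j(\hat p_j)\le e^{-2\mathcal E}$ for all large $K$.*

These propositions give Theorem 1. Given $\hat p$, Lemma 3 applies to the linear functional $(Wq^\perp)_k+\sqrt\delta\sigma Z_k$. Its variance under the reference Gaussian measure is $\delta(\sigma^2+\Delta(1-\bar u_k^2))$.

For part (i), discard the at most $\sqrt K$ users with $|\bar u_k|>K^{-1/4}$. Each remaining user satisfying (8) errs with conditional probability at least $e^{-(1+2\varepsilon+o(1))\mathcal E}$. If $\sigma^2+\Delta=0$, that user errs surely. Hence
$$\mathrm{SEP}\ge(1-o(1))\big(e^{-3\mu^2}-K^{-1/2}\big)e^{-(1+2\varepsilon+o(1))\mathcal E}.$$
Since $\mu^2=o(\mathcal E)$ and $\varepsilon$ is arbitrary, Lemma 2 gives (i).

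For part (ii), apply Lemma 3 to the users not counted by $B_j$, and let $j\to\infty$. This yields
$$\mathrm{SEP}\le e^{-2\mathcal E}+\exp\Big(-\Big(\frac{(1-\varepsilon)^2}{1+\varepsilon}-o(1)\Big)\mathcal E\Big),$$
which gives (ii). It remains to prove the propositions.

### 4.1. Proof of Proposition 1

If $\hat x=0$, then $G^Tu(0)=v(0)$, which has probability zero because $\nabla F(0)\ne0$. If $u(\hat p)=0$, then $\hat p$ is the unique critical point $(x_0,z_0)\ne0$ of $F$, and $Gx_0=z_0$ also has probability zero. Thus $\hat p\in\Sigma$ almost surely. On $\Sigma$, the radial derivative of $\nabla F(p)^Tp$ is $p^T\nabla^2F(p)p>0$, so $\Sigma$ is a $C^1$ hypersurface.

*Injectivity.* For two pairs $(p,\beta)$ and $(p',\beta')$, convexity gives
$$0\le(\nabla F(p)-\nabla F(p'))^T(p-p')=\|u\|\|x'\|\,\Gamma+\|u'\|\|x\|\,\Gamma', \tag{9}$$
strictly if $p\ne p'$. Here $\Gamma=\bar u^T\bar z'-\bar v^T\bar x'$, and $\Gamma'$ is obtained by exchanging the pairs. By (6) and (7),
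$$\Gamma=(g'-g)^T\bar x'+(h'-h)^T\bar u-\beta(1-\bar x^T\bar x')-\gamma'(1-\bar u^T\bar u'). \tag{10}$$
If $(g,h)=(g',h')$, then $\Gamma,\Gamma'\le0$. Hence $p=p'$ and $\beta=\beta'$.

*Jacobians.* Let $P_x,P_u$ project onto $\bar x^\perp,\bar u^\perp$. On the tangent space $T_p\Sigma$, define the linear maps
$$\omega=\bar x^T\mathrm d\bar v-\bar z^T\mathrm d\bar u=\bar u^T\mathrm d\bar z-\bar v^T\mathrm d\bar x,\qquad\mathcal X=(\mathrm d\bar x,\mathrm d\bar u),\qquad\mathcal Y=(P_x\mathrm d\bar v,-P_u\mathrm d\bar z).$$
The two expressions for $\omega$ agree by differentiating $\theta$. The product rule gives
$$\frac{\mathrm dv^T\mathrm dx-\mathrm du^T\mathrm dz}{\|x\|\|u\|}=\mathcal X^T\mathcal Y+\omega\cdot\mathrm d\ln\frac{\|x\|}{\|u\|}.$$
The left side is positive on nonzero tangent vectors, so $\mathcal X$ is injective on $\ker\omega$. Counting dimensions shows that $\omega\ne0$ and that $\mathcal X$ maps $\ker\omega$ isomorphically onto $\bar x^\perp\times\bar u^\perp$. Moreover, $D=\mathcal Y(\mathcal X|_{\ker\omega})^{-1}$ has positive definite symmetric part. Let $J(p)=|\det(\omega,\mathcal X)|>0$.

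Consider first the injective map $(p,W)\mapsto G$ in (5), using local orthonormal frames for $W$. Variations of $W$ act isometrically on the block $P_u\,\mathrm dG\,P_x$ and affect no other block. Differentiating $G\bar x=\bar z$ and $G^T\bar u=\bar v$ gives the other blocks:
$$\big(\bar u^T\mathrm dG\,\bar x,\ P_x\mathrm dG^T\bar u,\ -P_u\mathrm dG\,\bar x\big)=(\omega,\ \mathcal Y+S_W\mathcal X),\qquad S_W=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix}.$$
The Jacobian is therefore $J(p)\det(D+S_W)$. This determinant is positive because $S_W$ is skew-symmetric.

For the map (6),
$$\big(\bar x^T\mathrm dg+\bar u^T\mathrm dh,\ P_x\mathrm dg,\ -P_u\mathrm dh\big)=\big(\omega,\ \mathcal Y+\operatorname{diag}(\beta I,\gamma I)\mathcal X\big),$$
and the remaining coordinate is $\bar x^T\mathrm dg=\mathrm d\beta+\bar x^T\mathrm d\bar v$. The Jacobian is $J(p)\det(D+\operatorname{diag}(\beta I,\gamma I))>0$, so (6) is a diffeomorphism onto an open set.

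*Densities.* Let $w(p)$ be $J(p)$ times the standard Gaussian density of $(P_x\bar v,P_u\bar z)$ in $\bar x^\perp\times\bar u^\perp$. By change of variables, $(\hat p,W)$ has density
$$w(p)\,\phi(\theta)\det(D+S_W)$$
relative to surface measure in $p$ and Gaussian measure in $W$. In a basis containing $\zeta$, the vector $W\zeta$ occupies one row and one column of $S_W$. This proves (ii).

Let $c_{kl}\ge0$ be the sum of the principal minors of $D$ obtained by deleting $k$ indices from the first block and $l$ from the second. For Gaussian $W$,
$$\mathbb E_W\det(D+S_W)=\sum_kk!\,c_{kk},\qquad\det(D+\operatorname{diag}(\beta I,\gamma I))=\sum_{k,l}c_{kl}\beta^k\gamma^l.$$
For the first identity, expand in minors of $S_W$. Each nonzero one is, up to sign, a product of two minors of $W$. Distinct minors of $W$ are orthogonal, as flipping the sign of a row or column shows. A squared $k\times k$ minor has mean $k!$.

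Since $\beta^2+\gamma^2=\theta^2+2\beta\gamma$, the substitution $t=\beta\gamma$ gives
$$\sqrt{2\pi}\int_{\beta,\gamma>0}(\beta+\gamma)\phi(\beta)\phi(\gamma)(\beta\gamma)^k\,\mathrm d\beta=\phi(\theta)\,k!.$$
The density of $\hat p$ is consequently at most
$$\sqrt{2\pi}\int_{\beta,\gamma>0}(\beta+\gamma)\,\Big[w(p)\phi(\beta)\phi(\gamma)\det(D+\operatorname{diag}(\beta I,\gamma I))\Big]\mathrm d\beta.$$
The bracket is the pullback of the Gaussian density of $(g,h)$ under (6). Finally, $\beta+\gamma\le\|g\|+\|h\|$ by (7). This proves (i). ∎

### 4.2. Proof of Proposition 2

By Proposition 1(i) and Cauchy–Schwarz, it suffices to prove the property for $p(g,h)$ outside a subset of $\Omega$ of Gaussian measure $O(K^{-3/2})$. Indeed, $\sqrt NK^{-3/4}\to0$.

We use Gaussian concentration: an $L$-Lipschitz function is within $5L\sqrt{\ln K}$ of its mean outside a set of measure $K^{-10}$. Suppose two vector-valued maps $f_1,f_2$ are $K^{-0.4}$-Lipschitz with $\mathbb E\|f_i\|\le C$. Applying concentration to $\|f_1\pm f_2\|$ shows that $f_1^Tf_2$ is within $K^{-1/3}$ of its mean outside a set of measure $O(K^{-10})$.

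The next lemma removes the unknown scale of the solution. Recall that a set of pairs is *monotone* if $(a-a')^T(b-b')\ge0$ for any two members $(a,b)$ and $(a',b')$.

**Lemma 4.** *Let $K$ be large and $L\ge K^{0.44}$. Let $A\subset\mathbb R^n$ have Gaussian measure at least $K^{-2}$, and let $\zeta:A\to S^{n-1}$ and $\varrho:A\to(0,\infty)$ be measurable. Suppose that*
$$\{(\varrho(w)\zeta(w),\ w-L\zeta(w)):w\in A\}$$
*is monotone. Then there is a monotone $L^{-1}$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with $|\mathbb E\|f\|-1|\le K^{-1/5}$, such that $\|f-\zeta\|\le K^{-1/5}$ on $A$ outside a set of measure $K^{-10}$.*

*Proof.* Extend the set to a maximal monotone operator $\mathcal M$, and let $\varrho_0$ be a median of $\varrho$ on $A$. Minty's theorem [16] states that $I+c\mathcal M$ has an everywhere defined, single-valued inverse for $c>0$. Hence there is a unique $f(w)$ with $w-Lf(w)\in\mathcal M(\varrho_0f(w))$. Monotonicity gives
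$$(f(w)-f(w'))^T(w-w')\ge L\|f(w)-f(w')\|^2,$$
so $f$ is monotone and $L^{-1}$-Lipschitz. For $w\in A$, monotonicity also gives $(\varrho_0f-\varrho\zeta)^T(\zeta-f)\ge0$, that is,
$$(\varrho+\varrho_0)\|f-\zeta\|^2\le(\varrho-\varrho_0)(\|f\|^2-1). \tag{11}$$
Thus $\|f\|\ge1$ where $\varrho\ge\varrho_0$, and $\|f\|\le1$ where $\varrho\le\varrho_0$. Both sets have measure at least $K^{-2}/2$, so concentration forces $|\mathbb E\|f\|-1|\le C\sqrt{\ln K}/L$. A second application of concentration, with (11), finishes the proof. ∎

On $\Omega$, put $a=\gamma/\sqrt K$ and $b=\beta/\sqrt K$. Let $\ell(\cdot)$ denote Euclidean distance to $\{\pm N^{-1/2}\}^N$. For $d\in[1,\mu+1]$, let
$$\chi_d(t)=\min\{t_+,\ \mu^3(t-d)_+\},\qquad\bar\chi_d=\mathbb E\chi_d(Z).$$
The following two inequalities constrain the antennas and the users, respectively. They are linked through $b$.

**Lemma 5.** *Outside a subset of $\Omega$ of measure $O(K^{-3/2})$,*
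$$3\ell(\bar x)^2\ge\sqrt\delta\,b\big(\sqrt\delta\,a-\ell(\bar x)\big)-K^{-1/30}. \tag{12}$$
*Moreover, if $a\ge1/2$, then for both $\iota=\pm1$ and all $d\in[1,\mu+1]$,*
$$\langle\chi_d(w)\tilde u\rangle\le b+\bar\chi_d+K^{-1/30},\qquad\text{where }w=-\iota h,\ \ \tilde u=\iota\sqrt K\,\bar u. \tag{13}$$

*Proof of (12).* We may assume $\|g\|\le2\sqrt N$ and $\|h\|\le2\sqrt K$. The inequality is then trivial if $\beta\le K^{0.45}$. Fix $h$ and an integer $L\in[K^{0.44},2\sqrt K]$. Let $A$ be the set of $g$ for which $(g,h)\in\Omega$, $\beta\in[L,L+1)$, and (12) fails. By Fubini's theorem and a union bound over $L$, it suffices to show that $A$ has measure less than $K^{-2}$.

Suppose otherwise, and put $\varrho=\|x\|/\|u\|$. With $h'=h$, equations (9) and (10) give
$$(g'-g)^T(\varrho'\bar x'-\varrho\bar x)\ge L(\varrho+\varrho')(1-\bar x^T\bar x')=L(\bar x'-\bar x)^T(\varrho'\bar x'-\varrho\bar x).$$
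Lemma 4 thus applies with $\zeta=\bar x$. Put $X=\sqrt Nf(g)$ and $\ell_0^2=\mathbb E\ell(f)^2=\mathbb E\langle(|X|-1)^2\rangle$.

The function $\Lambda(t)=\int_0^t(1-|t'|)_+^2\,\mathrm dt'$ satisfies $|\Lambda(t)-t/3|\le\big||t|-1\big|/3$. Also, $\partial X_i/\partial g_i\le\sqrt N/L$. Gaussian integration by parts and Cauchy–Schwarz give
$$\frac{\sqrt N}L\,\ell_0^2\ \ge\ \mathbb E\langle g\,\Lambda(X)\rangle\ \ge\ \frac13\Big(\frac{\mathbb E\,g^Tf}{\sqrt N}-\ell_0\Big).$$
By concentration and Lemma 4, some $g\in A$ has both $\ell(\bar x)=\ell_0+O(K^{-1/5})$ and $\sqrt\delta\,a=\mathbb E\,g^Tf/\sqrt N+O(K^{-1/5})$. Since $|\beta-L|\le1$ and $\beta/\sqrt N=\sqrt\delta\,b$, this point satisfies (12), a contradiction.

*Proof of (13).* Fix $g$ and $\iota$. Suppose the set $A$ of $w$ with $a\ge1/2$ that violate (13) has measure at least $K^{-2}$. With $g'=g$, equations (9) and (10) show in the same way that Lemma 4 applies with $\zeta=\iota\bar u$, $\varrho=\|u\|/\|x\|$, and $L=\sqrt K/2$.

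The function $\psi(t)=t-\chi_d(t)+\bar\chi_d$ has Gaussian mean zero. We claim that $\Psi(t)=\int_t^\infty\psi\phi\ge0$. For $t\ge0$, the integrand is nonnegative. For $t<0$, we have $\Psi(t)=\phi(t)-\bar\chi_dQ(-t)\ge\phi(t)/2$, because $\bar\chi_d\le\phi(0)$ and $Q(-t)\le\sqrt{\pi/2}\,\phi(t)$.

Therefore $\mathbb E[\psi(Z)U(Z)]=\int\Psi U'\ge0$ for every nondecreasing Lipschitz $U$. Each $f_k$ is nondecreasing in $w_k$, so
$$\mathbb E\langle\chi_d(w)\sqrt Kf\rangle\le\mathbb E\langle w\sqrt Kf\rangle+\bar\chi_d\,\mathbb E\|f\|.$$
Apply concentration on a grid of values of $d$ with spacing $1/K$, noting that $\chi_d(t)$ is $\mu^3$-Lipschitz in each of $t$ and $d$. Then replace $f$ by $\zeta$ using Lemma 4. Since $\langle w\tilde u\rangle=b$, some point of $A$ satisfies (13) for all $d$, a contradiction. ∎

We now prove Proposition 2. Outside a further set of measure $O(K^{-2})$,
$$\langle g^2\rangle=1+o_*(1),\quad\frac{\|g\|_1}{\sqrt{NK}}=\mu+o_*(1),\quad\langle w_+^2\rangle=\tfrac12+o_*(1),\quad\langle w^4\rangle\le4$$
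for $w=\pm h$. We may also assume that $\langle\chi_d(w)\rangle$ and $\langle w\chi_d(w)\rangle$ are within $o_*(1)$ of their means, uniformly in $d$. In particular, $|g^Tq|\le\sqrt K(\mu+o_*(1))$ for every $q$. Fix $q$ and put $\Delta_0=(\varepsilon/100)^2$.

**Case 1: $\Delta>\Delta_0$.** Let $Q(d_0)=3\Delta_0$. By (7) and (4), for large $K$,
$$\langle m^2\rangle\le(\mu+2)^2\le(1+\varepsilon)(\mu-d_0)^2\le2(1+\varepsilon)\delta(\sigma^2+\Delta)\mathcal E.$$
By Markov's inequality, a fraction at least $\varepsilon/(1+2\varepsilon)$ of the users satisfy (8).

In the remaining cases $\Delta\le\Delta_0$, so $r^2=1-\delta\Delta\to1$. Take $\iota=\operatorname{sgn}r$ in (13), and let $t=g^Tq/(r\sqrt K)$. Then
$$\frac m{|r|}=t\tilde u-w,\qquad|t-a|=\frac{|g^Tq^\perp|}{|r|\sqrt K}\le2\sqrt\Delta,\qquad|rt|\le\mu+o_*(1). \tag{14}$$
If $0\le\chi\le w_+$ entrywise and a fraction $\eta$ of the entries of a vector $Y$ are positive, Hölder's inequality gives
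$$\langle\chi Y\rangle\le(4\eta)^{1/4}\langle Y^2\rangle^{1/2}. \tag{15}$$

**Case 2: $\Delta\le\Delta_0$ and $a<1/2$.** Here $|t|\le0.6$. For $Y=-m/|r|$, we have $\langle Y^2\rangle\le4$ and
$$\langle w_+Y\rangle\ge\tfrac12-0.6/\sqrt2-o(1)>0.07.$$
By (15), a constant fraction of the users have $m_k<0$.

**Case 3: $\Delta\le\Delta_0$ and $a\ge1/2$.** We have $\ell(\bar x)^2\le2(1-|r|)=(1+o(1))\delta\Delta$. By (12),
$$b(a-2\sqrt\Delta)\le3(1+o(1))\Delta+o_*(1).$$
Together with (14) and the choice of $\Delta_0$, this gives $t>0$ and
$$tb\le3(1+\varepsilon/2)\Delta+o_*(1). \tag{16}$$
Define $d\in[3,\mu+1]$ by
$$Q(d)=\max\{3(1+\varepsilon)\Delta,\ Q(\mu+1)\}.$$
Above $d$, the function $\chi_d$ equals the identity except on an interval of length at most $2\mu^{-2}$ starting at $d$. Since $\mathbb E[Z(Z-d)_+]=Q(d)$, the bounds (3) give $\mathbb E[\chi_d(Z)(Z-d)]=(1-O(\mu^{-2}))Q(d)$.

Take $Y_k=t-d-m_k/|r|$. By (13), (14), and (16),
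$$\begin{aligned}\langle\chi_d(w)Y\rangle&=\langle\chi_d(w)(t-d+w)\rangle-t\langle\chi_d(w)\tilde u\rangle\\&\ge\mathbb E[\chi_d(Z)(Z-d)]-tb-o_*(1)\ \ge\ \varepsilon Q(d)/5.\end{aligned}$$
Since $\langle Y^2\rangle^{1/2}\le C\mu$, inequality (15) shows that $Y_k>0$ for a fraction at least $(\varepsilon Q(\mu+1)/(C\mu))^4\ge e^{-3\mu^2}$ of the users. These users satisfy
$$m_k<|r|(t-d)\le\mu-d',\qquad d'=|r|d-o_*(1).$$
We have $|d-d'|\,d\le\delta Q(d)d^2+o_*(1)\to0$, so $Q(d')\sim Q(d)$ by (3).

If $d'\ge\mu$, these users have $m_k<0$. Otherwise $d<\mu+1$, so $Q(d)=3(1+\varepsilon)\Delta$. Taking $\kappa=\mu-d'$ in (4) then gives
$$(\mu-d')^2\le2\delta\big(\sigma^2+\tfrac13Q(d')\big)\mathcal E\le2(1+2\varepsilon)\delta(\sigma^2+\Delta)\mathcal E.$$
Thus (8) holds for these users in either event. ∎

### 4.3. Proof of Proposition 3

Write $\kappa=\kappa^*$, $d=\mu-\kappa$, and $w=-h$. By Lemma 1, $d\to\infty$. Let $\mathcal T$ be the event that:

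- $\|h\|\le2\sqrt K$ and $\|h\|_\infty\le K^{1/10}$;
- no $g_i$ is zero, and $\big|\|g\|_1/\sqrt{NK}-\mu\big|\le K^{-1/3}$;
- the empirical distribution functions of $g$ and $h$ are uniformly within $K^{-1/3}$ of $1-Q$.

Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb P(\mathcal T^c)\le e^{-K^c}$ for some $c>0$. On $\mathcal T$, integration by parts shows that $\langle w\rangle$, $\langle(w-t)_+^2\rangle$, $\langle w(w-t)_+\rangle$, and $\langle(1-|g|/\tau)_+^2\rangle$ are within $o_*(1)$ of their means, uniformly in $t\ge0$ and $\tau>0$.

Fix $(g,h)\in\mathcal T$, and consider those $j$ for which $(g,h)\in\Omega_j$. The entries of $u$ lie in $[1,K+1]$, and $\|\bar v\|\le\|g\|+\|h\|$. Hence $(x,\bar x,u,\beta,\gamma)$ is bounded in $j$. Every limit point satisfies (6) and (7), with $\beta,\gamma\ge0$ and $z=\|x\|\bar z$, together with the following conditions:

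- $x\in[-1,1]^N$, and $\bar v$ lies in the normal cone of the cube at $x$;
- $u_k=1$ if $z_k>\kappa\sqrt N$, and $u_k=K+1$ if $z_k<\kappa\sqrt N$.

We analyze such a limit point, again writing $a=\gamma/\sqrt K$ and $b=\beta/\sqrt K\le2$.

*The antennas.* If $x=0$, then $\bar v=0$ and $\beta=\|g\|>2\sqrt K$, which is impossible. Put $\tau=\beta/\|x\|$ and $\varrho=\|x\|/\sqrt N$. The normal-cone condition gives
$$x_i=\operatorname{sgn}(g_i)\min\{1,|g_i|/\tau\},$$
read as $\operatorname{sgn}(g_i)$ when $\tau=0$. At least $N/4$ of the $|g_i|$ exceed one, so $\beta=\tau\|x\|\ge\min\{\tau,1\}\sqrt N/2$. Thus $\tau\le2b\sqrt\delta$.

The fraction of entries of $x$ inside $(-1,1)$ is at most $\tau+o_*(1)$. It follows that $\varrho\to1$ and
$$0\le\|g\|_1-g^Tx\le\tau(\tau+o_*(1))N.$$
Since $\varrho a=g^Tx/\sqrt{NK}$, with $\tilde\kappa=\kappa/\varrho$ we obtain
$$a\sim\mu,\qquad a-\tilde\kappa\ge d-b-o_*(1). \tag{17}$$

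*The users.* Put $c_0=\gamma/\|u\|$, $U=\gamma\bar u=c_0u$, and $d_1=c_0-\tilde\kappa$. Then $\bar z=U-w$. If $u_k>1$, then $\bar z_k\le\tilde\kappa$. Hence, for every $k$,
$$0<U_k\le c_0+(w_k-d_1)_+. \tag{18}$$
If $d_1<0$, this gives $U_k\le\tilde\kappa+(w_k)_+$. Then $a=\langle U^2\rangle^{1/2}\le\tilde\kappa+2$, contradicting (17). So $d_1\ge0$, and (17) and (18) yield
$$d_1\ge d-b-\big(\mathbb E(Z-d_1)_+^2\big)^{1/2}-o_*(1)\ge d-4. \tag{19}$$
If $u_k=K+1$, then $\bar z_k\ge c_0(K+1)-K^{1/10}>\tilde\kappa$, which forces $u_k=1$, a contradiction. Therefore $\bar z_k\ge\tilde\kappa$ for all $k$, and the upper bound in (18) is an equality. Consequently,
$$ab=\langle wU\rangle=Q(d_1)+o_*(1).$$
Since $d_1\ge d-4$, all three terms subtracted from $d$ in (19) are $o(1/d)$. By (3), $Q(d_1)\le(1+o(1))Q(d)$, and so
$$\tau=b\sqrt\delta/\varrho\le(1+o(1))\sqrt\delta\,Q(d)/\mu. \tag{20}$$

*Distortion and margins.* Let $q=\operatorname{sgn}(x)/\sqrt N$ and $\xi=q-x/\sqrt N$. Using (20) and $\sqrt{2/\pi}=\mu\sqrt\delta$,
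$$\delta\Delta\le\|\xi\|^2\le\sqrt{2/\pi}\,\tau/3+o_*(1)\le(1+o(1))\,\delta Q(d)/3.$$
The vector $\xi$ is supported where $\bar v$ vanishes, and $\xi=q^\perp+(\xi^T\bar x)\bar x$. Thus $\bar v^Tq^\perp=-\theta\,\xi^T\bar x$. Since $0\le\theta\le\gamma$, the number $\nu=\bar v^Tq^\perp/\gamma$ satisfies
$$|\nu|\le(\tau+o_*(1))/\varrho=O(\delta Q(d)).$$
By (6), $m=(r+\nu)\bar z-\nu h$, where $r\to1$ and $\bar z_k\ge\kappa$. Also, $\mathcal E\le3\kappa^2/(2\delta Q(d))$, so $|\nu|\sqrt{\mathcal E}=o(\kappa)$. Hence
$$m_k\ge(1-o(1))\kappa\qquad\text{whenever }|h_k|\le4\sqrt{\mathcal E}.$$

*Conclusion.* Let $R(h)$ be the fraction of entries with $|h_k|>4\sqrt{\mathcal E}$, and let $\bar R=\mathbb ER\le e^{-8\mathcal E}$. Every limit point $x$ has nonzero entries, so the quantizer outputs converge along the corresponding subsequence. The preceding estimates give, for large $K$,
$$\limsup_jB_j(p_j(g,h))\,1_{\Omega_j}\le R(h)\qquad\text{on }\mathcal T.$$
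Apply Proposition 1(i) to $\psi=(B_j-\bar R)_+$. The reverse Fatou lemma, Cauchy–Schwarz, and $\operatorname{Var}R\le\bar R/K$ give
$$\limsup_j\mathbb EB_j(\hat p_j)\le\bar R+C\sqrt N\Big(\sqrt{\mathbb P(\mathcal T^c)}+\sqrt{\bar R/K}\Big)\le e^{-2\mathcal E}.$$
The last step uses $c\mu^4\le\mathcal E\le K^{o(1)}$. ∎

### 4.4. Proof of Corollary 2

If $N=N_c(K)+o(K)$, Assumption 1 holds and Lemma 1 gives $\mathcal E\sim e^{c-c^*}\ln K$. Part (i) follows from Theorem 1(ii) and a union bound over the users.

For (ii), restrict to a subset of the users, as in Corollary 1, so that $N=N_c(K)+o(K)$. By Lemma 2, we may assume that $F$ is regular. Choose $\varepsilon$ with $(1+2\varepsilon)e^{c-c^*}<1$, and condition on a solution with the property in Proposition 2.

There is a set $\mathcal B$ of $K^{1-o(1)}$ users satisfying (8) and $|\bar u_k|\le K^{-1/4}$. If $\Delta=0$, they all err. Otherwise, write $Wq^\perp=\sqrt{\delta\Delta}\,\xi$. Error-free transmission requires $\xi_k>-T$ for every $k\in\mathcal B$, where $T=\sqrt{2(1+2\varepsilon)\mathcal E}$.

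Under the Gaussian measure on $\bar u^\perp$, with $Z$ independent, the vector $\xi+Z\bar u$ has i.i.d. standard Gaussian entries. The required event therefore has measure at most
$$2Q(K^{1/4})+\big(1-Q(T+1)\big)^{|\mathcal B|}\to0.$$
Proposition 1(ii) and Lemma 3 transfer this conclusion to the true conditional law. ∎

## 5. Concluding Remarks

At small load, changing the loss gains far more than tuning the regularizers in (1), and no convex relaxation in Definition 1 has a better leading exponent than (2). These results are asymptotic and concern real Gaussian channels with BPSK. They do not identify the best SEP at a given moderate load. That question, and the case of constellations with bounded decision regions, remain open.
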